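# A short proof of Su's recovery guarantee for grossly corrupted Fourier observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Su (2016) gave a condition under which $\ell_1$ minimization separates a sparse signal from sparse gross errors in its partial Fourier measurements. We prove this theorem with a short deterministic argument whose main step is an average over cyclic shifts. The argument needs no dual certificate, no concentration inequality and no primality, and it gives recovery with certainty under a weaker hypothesis.

We also examine the constant $c$ in Su's condition, which is specified only in the original proof. That value is too small for the condition ever to hold, and no value independent of the dimension $n$ makes the statement true. Our proof does not rely on this defect and covers non-vacuous cases. As a complement, we prove the statement for an explicit $c$ of order $(n\ln n)^{-1/4}$ and show that the exponent $1/4$ is optimal.

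# 1. Introduction

In compressed sensing, a sparse vector $x^{(0)}\in\mathbb C^n$ is reconstructed from $m$ linear measurements by minimizing the $\ell_1$ norm. For randomly chosen Fourier measurements, on the order of $\|x^{(0)}\|_0\ln n$ samples suffice [3]. If some measurements are grossly wrong, the data take the form $b=Ax^{(0)}+f^{(0)}$, where $f^{(0)}$ is sparse but may be arbitrarily large. One then minimizes a weighted sum of the $\ell_1$ norms of both unknowns.

*Existing works on compressed sensing with corruption.* Donoho and Huo [4] treated the full Fourier matrix with arbitrary supports of size $O(\sqrt n)$. Wright and Ma [5] handled dense corruption in a Gaussian model. Li [6] and Nguyen and Tran [7] allowed a constant fraction of corrupted Fourier samples, for signals with random signs. Su [1, Theorem 2.1] stated a guarantee with no assumption on signs, and that theorem is our subject.

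*Our contributions.* We replace the construction of a dual vector in [1] by a direct comparison of objective values. The quantity to be bounded from below is invariant under cyclic shifts. We may therefore move a perturbation away from the support of the signal before estimating it, and this removes all the probabilistic work. The complete proof consists of Lemma 3.1 and Appendix A. Separately, we determine up to logarithmic factors how large the constant in the theorem can be.

*Organization of the paper.* Section 2 states the results and Section 3 gives the road map. Section 4 contains examples that delimit the constant, and Section 5 concludes. Appendix A finishes the main proof. Appendix B proves the complement and is not needed for the main proof.

# 2. Main result

## 2.1 Notations and problem statement

We identify $[n]$ with $\mathbb Z/n\mathbb Z$ and write $\hat z(\omega)=\sum_j z_je^{-2\pi i\omega j/n}$. For a set $\Lambda\subseteq[n]$ of $m$ frequencies, the column normalized partial Fourier matrix is given by

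$$(\tilde Az)_\omega=m^{-1/2}\hat z(\omega),\qquad\omega\in\Lambda .$$

Parseval's identity gives $\|\tilde Az\|_2\le\sqrt{n/m}\,\|z\|_2$. We write $y_J$ for the restriction of $y$ to $J$. A *random subset* is uniformly distributed among the subsets of $[n]$ of its size.

Let $x^{(0)}$ be supported in $S\subseteq[n]$, let $f^{(0)}$ be supported in $B\subseteq\Lambda$, and let $G=\Lambda\setminus B$. These sets correspond to $s_x,s_f,s_f^c$ in [1]. Put $s=|S|\ge1$, $r=|B|$ and $g=|G|$. Given $b=\tilde Ax^{(0)}+f^{(0)}$ and $\lambda>0$, consider

$$\min_{x,f}\ \|x\|_1+\|f\|_1\quad\text{s.t.}\quad\lambda\tilde Ax+f=b.\tag{2.1.1}$$

*Recovery is exact* if $(x^{(0)}/\lambda,f^{(0)})$ is the unique minimizer.

Up to the order of coordinates, the matrix $\Phi$ of [1, (3.8)] has adjoint

$$\Phi^*z=\big(\lambda(\tilde Az)_G,\ z_{S^c}\big).$$

Following [1, 5], let $\xi_k(\Phi)$ be the largest Euclidean norm of the orthogonal projection of a $k$-sparse unit vector onto $\operatorname{range}\Phi^*$. Equivalently,

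$$\xi_k(\Phi)=\max\{\|y_J\|_2:\ y\in\operatorname{range}\Phi^*,\ \|y\|_2=1,\ |J|\le k\}.\tag{2.1.2}$$

Indeed, both numbers are the maximum of $|\langle u,y\rangle|$ over $k$-sparse unit vectors $u$ and unit vectors $y$ in the range.

## 2.2 Recovery guarantee

***Su's theorem*** *([1, Theorem 2.1]). Let $n$ be prime, let $\Lambda$ and $G$ be random subsets, let $0<\varepsilon<1/3$, and let $g,r\ge\frac{32}3s\ln(2s/\varepsilon)$. Suppose that*

$$\rho_1\sqrt r+\rho_2\sqrt s\le\tfrac12c\sqrt{g-s},\tag{2.2.1}$$

*where $\rho_1=\lambda\sqrt{n/m}$ and*

$$\rho_2=\sqrt{\tfrac{6m}g}\Big(\lambda^{-1}+\sqrt{2\ln(2s/\varepsilon)}\Big)+\sqrt{\tfrac{6n}g}\Big(1+\lambda\sqrt{2\ln(2s/\varepsilon)}\Big).$$

*Then recovery is exact with probability at least $1-3\varepsilon$.*

The statement in [1] calls $c\in(0,1)$ a constant. Its value is set in [1, Section A.4]:

$$c=1-\xi_k(\Phi),\qquad k=g-s.\tag{2.2.2}$$

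We prove the following stronger result.

***Theorem 2.1.*** *Let $n,\Lambda,S,B$ and $\lambda>0$ be arbitrary. Let $1\le k\le n$ be an integer and let $0<c\le1-\xi_k(\Phi)$. If*

$$\rho_1\sqrt r+2\sqrt s\le\tfrac12c\sqrt k,\tag{2.2.3}$$

*then recovery is exact for all $x^{(0)}$ supported in $S$ and all $f^{(0)}$ supported in $B$.*

Since $\rho_2\ge\sqrt6>2$, condition (2.2.1) implies (2.2.3) with $k=g-s$. So Su's theorem follows, with failure probability $0$ in place of $3\varepsilon$. Primality, randomness and the lower bounds on $g$ and $r$ are not used.

Two facts about $c$, proved in Section 4, are needed to interpret Su's theorem.

- With the choice (2.2.2), condition (2.2.1) is never satisfied. This is why we prove Theorem 2.1 for every $k$. For smaller $k$ its hypothesis can be met (Example 4.1).
- If $c$ is read as any positive number independent of $n$, the statement is false. It already fails for some $c=O(n^{-1/4}\ln n)$.

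The next result keeps (2.2.1) exactly as written and comes within a logarithmic factor of that limit.

***Theorem 2.2.*** *Let $n$ be arbitrary, let $0<\varepsilon<1/3$, and let $G\subseteq\Lambda$ be random subsets with any joint law. If (2.2.1) holds with*

$$c=\tfrac15\big(n\ln(4n/\varepsilon)\big)^{-1/4},$$

*then, with probability at least $1-2\varepsilon$, recovery is exact for all $s$-sparse $x^{(0)}$ and all $f^{(0)}$ supported in $B$.*

## Existing works and our contribution

The only earlier proof of Su's theorem that we know is the one in [1]. It combines a dual certificate criterion, the certificate refinement lemma of Wright and Ma [5], Tao's uncertainty principle [9], matrix concentration, a tail bound for Steinhaus sums and a Schur complement argument. The proof of Theorem 2.1 uses none of these and quotes nothing beyond Parseval and Cauchy–Schwarz. In [1], Tao's theorem serves to show $c>0$, which (2.2.1) forces in any case.

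Two of our steps are standard. Lemma 3.1 is the usual null space argument [4], [10, Chapter 4]. Lemma A.1.1 is a form of the passage from spread subspaces to $\ell_1$–$\ell_2$ comparisons, as in Guruswami, Lee and Razborov [11, Lemma 2.11]. Kashin and Temlyakov [12] used such comparisons for recovery. What we add is Lemma A.2.1. Averaging over translates is a familiar device, but we have not seen it applied to this problem.

The closest precedent for Theorem 2.2 is the work of Chen and De [8]. They handle random outliers with a different program, using uniform $\ell_1$ concentration obtained by chaining. Proposition 4.3 adapts the Dirac comb obstruction, discussed in [2], to every $n$. Bandeira, Lewis and Mixon [13] observed earlier that the uncertainty principle for prime $n$ is not numerically robust.

# 3. Proof road map of Theorem 2.1

For $z\in\mathbb C^n$ define

$$N(z)=\|z\|_1+\lambda\|(\tilde Az)_G\|_1,\qquad L(z)=2\|z_S\|_1+\lambda\|(\tilde Az)_B\|_1 .$$

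***Lemma 3.1.*** *If $L(z)<N(z)$ for all $z\ne0$, then recovery is exact.*

Proof: Every other feasible pair is $(x^{(0)}/\lambda+z,\ f^{(0)}-\lambda\tilde Az)$ with $z\neq0$. By the triangle inequality on $S$ and $B$, its objective exceeds that of $(x^{(0)}/\lambda,f^{(0)})$ by at least

$$\|z_{S^c}\|_1-\|z_S\|_1+\lambda\|(\tilde Az)_G\|_1-\lambda\|(\tilde Az)_B\|_1=N(z)-L(z)>0.\qquad\blacksquare$$

We added $\|z_S\|_1$ to both sides of the usual null space condition so that $N$ does not involve $S$. It remains to compare $L(z)$ and $N(z)$ with $\|z\|_2$.

The upper bound on $L$ is Cauchy–Schwarz. For the lower bound on $N$, Section A.1 controls $\|\Phi^*z\|_2$, and hence the part of $z$ outside $S$. Section A.2 shifts $z$, without changing $N(z)$, until that part carries most of the energy. Section A.3 compares the two bounds.

# 4. Examples and the size of the constant

Nothing in this section is used in the proofs of Theorems 2.1 and 2.2.

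## 4.1 The hypotheses of our theorems can be met

***Example 4.1.*** Let $m=n\ge4$, $\lambda=1$, $k=\lfloor\sqrt n/2\rfloor$ and $r+s\le k$. Put $Uz=(\tilde Az,z)$, so that $\|Uz\|_2^2=2\|z\|_2^2$.

Any $t\le\sqrt n$ rows of $U$ have a Gram matrix of the form $\begin{pmatrix}I&H\\H^*&I\end{pmatrix}$, with $\|H\|_F\le t/(2\sqrt n)\le1/2$. The corresponding entries of $Uz$ therefore carry at most $3/4$ of its energy. Now $\Phi^*z$ is $Uz$ with $r+s$ entries deleted. Deleting $k$ more leaves energy at least $\frac14\|Uz\|_2^2\ge\frac14\|\Phi^*z\|_2^2$.

Hence $\xi_k(\Phi)\le\sqrt3/2<7/8$, and Theorem 2.1 applies whenever $\sqrt r+2\sqrt s\le\sqrt k/16$. This allows $r$ and $s$ of order $\sqrt n$, as in [4].

For Theorem 2.2, fix $\varepsilon$ and take

$$m=\lceil n/2\rceil,\qquad\lambda=1,\qquad r=\big\lceil\tfrac{32}3s\ln(2s/\varepsilon)\big\rceil,\qquad s\le n^{2/3}.\tag{4.1.1}$$

As $n\to\infty$, the left side of (2.2.1) is $O(\sqrt{s\ln n})$ and the right side is asymptotic to $c\sqrt{n/8}$. So Theorem 2.2 applies for $s$ up to a constant multiple of $\sqrt n/(\ln n)^{3/2}$.

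## 4.2 Limits on the constant

***Proposition 4.2.*** *If $k=g-s\ge1$, then $1-\xi_k(\Phi)\le s/g$. Consequently (2.2.1) cannot hold with the choice (2.2.2).*

Proof: For $j\in S$, the vector $\Phi^*e_j$ has exactly $g$ nonzero entries, all of the same modulus. By (2.1.2), $\xi_k(\Phi)\ge\sqrt{k/g}\ge1-s/g$. The right side of (2.2.1) is then at most $s/(2\sqrt g)\le\sqrt s/2$, while the left side exceeds $2\sqrt s$. ■

***Proposition 4.3.*** *Let $x^{(0)}$ be the indicator of $\{1,\dots,s\}$, where $\lambda n(2+\ln n)/\sqrt m<s\le n$. Then $(x^{(0)}/\lambda,f^{(0)})$ is not a minimizer of (2.1.1), for any $\Lambda$ and any $f^{(0)}$.*

Proof: We have $\hat x^{(0)}(0)=s\le n$. For $1\le\omega<n$, summing a geometric series gives

$$|\hat x^{(0)}(\omega)|\le\frac1{\sin(\pi\omega/n)}\le\frac n{2\min(\omega,n-\omega)}.$$

Hence $\|\tilde Ax^{(0)}\|_1\le n(2+\ln n)/\sqrt m<\|x^{(0)}/\lambda\|_1$. The feasible pair $(0,b)$ therefore has a smaller objective. ■

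Now take (4.1.1) with $n$ a large prime, $s=\lfloor n(2+\ln n)/\sqrt m\rfloor+1$, and random $G\subseteq\Lambda$. Every hypothesis of Su's theorem holds for some $c=O(n^{-1/4}\ln n)$ and for every larger $c$, yet recovery always fails. Thus no fixed $c>0$ is valid, and the exponent $1/4$ in Theorem 2.2 is optimal.

Proposition 4.3 also rules out the informal consequences drawn after the theorem in [1], which treat $c$ as fixed. When $\lambda\le1$ and $m$ is proportional to $n$, program (2.1.1) does not recover every signal of sparsity of order $m/\ln n$.

# 5. Conclusion and future works

Su's theorem, with the constant of its original proof, is a special case of a deterministic result that follows from shift invariance. For fixed $\varepsilon$, the largest constant depending only on $n$ for which the statement holds lies between the orders $n^{-1/4}(\ln n)^{-1/4}$ and $n^{-1/4}\ln n$. We leave the correct power of the logarithm open.

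# Appendix A: Supporting lemmas for Theorem 2.1

## A.1 Comparing norms on the range of $\Phi^*$

***Lemma A.1.1.*** *If $c\le1-\xi_k(\Phi)$, then $\|y\|_1\ge c\sqrt k\,\|y\|_2$ for all $y\in\operatorname{range}\Phi^*$.*

Proof: Let $J=\{j:|y_j|>\|y\|_1/k\}$. Then $|J|\le k$ and $\|y_{J^c}\|_2^2\le\|y\|_1^2/k$. By (2.1.2),

$$\|y\|_2\le\|y_J\|_2+\|y_{J^c}\|_2\le\xi_k(\Phi)\|y\|_2+\|y\|_1/\sqrt k.\qquad\blacksquare$$

## A.2 Shifting away from the support

***Lemma A.2.1.*** *If $0<c\le1-\xi_k(\Phi)$, then $N(z)\ge c\sqrt{k(1-s/n)}\,\|z\|_2$ for all $z\in\mathbb C^n$.*

Proof: The average of $\|w_{S^c}\|_2^2$ over the $n$ cyclic shifts $w$ of $z$ equals $(1-s/n)\|z\|_2^2$. Choose a shift $w$ that attains at least this average. A shift permutes the entries of a vector and multiplies its Fourier coefficients by numbers of modulus one, so $N(w)=N(z)$. By Lemma A.1.1,

$$N(w)\ge\|\Phi^*w\|_1\ge c\sqrt k\,\|\Phi^*w\|_2\ge c\sqrt k\,\|w_{S^c}\|_2\ge c\sqrt{k(1-s/n)}\,\|z\|_2.\qquad\blacksquare$$

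## A.3 Proof of Theorem 2.1

Since $c\le1$ and $k\le n$, condition (2.2.3) gives $s\le n/16$, so $\sqrt{1-s/n}>1/2$. For $z\ne0$, Cauchy–Schwarz, Parseval, (2.2.3) and Lemma A.2.1 give

$$L(z)\le\big(2\sqrt s+\rho_1\sqrt r\big)\|z\|_2\le\tfrac12c\sqrt k\,\|z\|_2<N(z).$$

Lemma 3.1 completes the proof. ■

# Appendix B: The explicit constant

Put $\ell=\ln(4n/\varepsilon)$ and $M(z)=\frac1n\sum_{\omega\in[n]}|\hat z(\omega)|$.

## B.1 Sampling the $\ell_1$ norm

Let $\Omega$ be a random subset of size $t\ge1$. Let $\omega_1,\dots,\omega_t$ be uniform in $[n]$ and let $\eta_1,\dots,\eta_t$ be uniform signs, all independent. We use three classical facts, where $\tau>0$.

1. *Sampling without replacement* ([14, Theorem 4]; vector form in [15]). For convex $\Psi:\mathbb R^n\to\mathbb R$,
$$\mathbb E\,\Psi\Big(\sum_{\omega\in\Omega}e_\omega\Big)\le\mathbb E\,\Psi\Big(\sum_pe_{\omega_p}\Big).$$
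2. *Symmetrization* ([16, Lemma 2.3.1]). For a bounded class of real functions $h$ on $[n]$,
$$\mathbb E\exp\Big(\tau\sup_h\Big|\sum_p\big(h(\omega_p)-\mathbb Eh(\omega_p)\big)\Big|\Big)\le\mathbb E\exp\Big(2\tau\sup_h\Big|\sum_p\eta_ph(\omega_p)\Big|\Big).$$
3. *Contraction* ([17, Theorem 4.12]). For bounded $V\subseteq\mathbb R^t$,
$$\mathbb E\exp\Big(\tau\sup_{v\in V}\Big|\sum_p\eta_p|v_p|\Big|\Big)\le\mathbb E\exp\Big(2\tau\sup_{v\in V}\Big|\sum_p\eta_pv_p\Big|\Big).$$

***Lemma B.1.1.*** *With probability at least $1-\varepsilon$, every $z\in\mathbb C^n$ satisfies*

$$\Big|\sum_{\omega\in\Omega}|\hat z(\omega)|-tM(z)\Big|\le4\pi\sqrt{t\ell}\,\|z\|_1.$$

Proof: Let

$$D=\sup_{\|z\|_1\le1}\Big|\sum_{\omega\in\Omega}|\operatorname{Re}\hat z(\omega)|-\frac tn\sum_{\omega\in[n]}|\operatorname{Re}\hat z(\omega)|\Big|.$$

Since $|a|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\varphi}a)|\,d\varphi$ for $a\in\mathbb C$, the deviation in the lemma is at most $\frac\pi2D\|z\|_1$. Applying facts 1, 2 and 3 in that order gives the first inequality in

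$$\mathbb Ee^{\tau D}\le\mathbb E\exp\Big(4\tau\max_j\Big|\sum_p\eta_pe^{-2\pi i\omega_pj/n}\Big|\Big)\le4n\,e^{16\tau^2t}.$$

For the second, bound each modulus by $\sqrt2\max(\pm\operatorname{Re},\pm\operatorname{Im})$, replace the maximum of the resulting $4n$ exponentials by their sum, and use $\cosh a\le e^{a^2/2}$. Markov's inequality with $\tau=\frac14\sqrt{\ell/t}$ now gives $\mathbb P(D>8\sqrt{t\ell})\le4ne^{-\ell}=\varepsilon$. ■

## B.2 Proof of Theorem 2.2

Put $\mu=\lambda/\sqrt m$, $\Delta=4\pi\sqrt{n\ell}$ and $\kappa=c^2\sqrt n/4=1/(100\sqrt\ell)$. Then $\kappa<1/100$ and $\kappa\Delta/\sqrt n=\pi/25$.

Each of $\mu\sqrt{nr}$, $\mu^{-1}\sqrt{s/g}$ and $\sqrt{sn/g}$ is at most the left side of (2.2.1), and hence at most $c\sqrt n/2$. Squaring gives

$$\mu^2r\le\frac\kappa{\sqrt n},\qquad\frac s{\mu^2g}\le\kappa\sqrt n,\qquad\frac sg\le\frac\kappa{\sqrt n}.\tag{B.2.1}$$

Multiply these inequalities in pairs and use $s\ge1$:

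- The first two give $r/g\le\kappa^2$.
- The last two give $s/g\le\kappa\mu$.
- The first and third, together with $r\le g$, give $\mu r/g\le\kappa/\sqrt n$.

Therefore

$$\theta:=\frac{2s+\mu r}g\le3\kappa\min(\mu,n^{-1/2}).\tag{B.2.2}$$

With probability at least $1-2\varepsilon$, the conclusion of Lemma B.1.1 holds for both $\Lambda$ and $G$. Work on this event, which does not depend on $S$. Let $\|z\|_1=1$, and write $M=M(z)$, $u=\sum_{\omega\in G}|\hat z(\omega)|$ and $v=\sum_{\omega\in B}|\hat z(\omega)|$. Then

$$u\ge gM-\Delta,\qquad u+v\le mM+\Delta,$$

so $v\le rM+2\Delta$. Also $v\le r$, because $|\hat z|\le1$. Hence

$$v\le rM+\min(r,2\Delta)\le rM+\sqrt{2r\Delta}.$$

Fourier inversion gives $|z_j|\le M$ for every $j$. Using (B.2.1) and (B.2.2),

$$L(z)\le2sM+\mu v\le\theta(u+\Delta)+\sqrt{2\mu^2r\Delta}\le\mu u+\frac{3\pi}{25}+\sqrt{\frac{2\pi}{25}}<\mu u+1=N(z).$$

By homogeneity, Lemma 3.1 applies. ■
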